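\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, mathtools, parskip, amsthm, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}

\title{A short proof of boundedness for the debiased Bernoulli factory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Koskela, Karvonen, {\L}atuszy\'nski and Span\`o showed that a randomly truncated series of Bernoulli factory coefficients is an unbiased, $[0,1]$-valued estimator of $f(x)$ whenever $f : [0,1] \to (0,1)$ lies in $C^\rho[0,1]$ for some $\rho > 3$.
We give a short proof, which consists of one summation by parts and one elementary comparison between sampling with and without replacement.
It applies to the same estimator for every $\rho > 0$, and widens the range of the exponent of the truncation law from $1 < \lambda < (\rho - 1)/2$ to the sharp range $1 < \lambda < 1 + \rho/2$.
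We also construct suitable coefficients from Taylor's formula, so that no theorem on polynomial approximation has to be assumed.
\end{abstract}

\section{Introduction}

Exact simulation often calls for an event whose probability cannot be evaluated.
In the Bernoulli factory problem that probability is $f(x)$, where the function $f$ is known but $x$ can be accessed only through independent $\text{Ber}(x)$ variables, or $x$-coins.
Keane and O'Brien \cite{KO94} determined the functions for which finitely many coins almost surely suffice.
Solving the problem amounts to finding an unbiased estimator of $f(x)$ with values in $[0,1]$, since such an estimator can be compared with an independent uniform variable \cite[Lemma 2.1]{LKPR11}.

Bias can be removed from a consistent sequence of estimators by truncating its series of increments at random and reweighting the terms \cite{McL11, RG15}, an approach brought to Bernoulli factories by Morina \cite{Mor21}.
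The weights are unbounded, so the difficulty is to keep the result in $[0,1]$.
Koskela, Karvonen, {\L}atuszy\'nski and Span\`o \cite[Theorem 2]{KKLS25} achieved this for $f \in C^\rho[0,1]$ with $\rho > 3$, starting from the polynomial envelopes of Holtz, Nazarov and Peres \cite{HNP11}.
They bound each increment separately, using binomial identities, Stirling's formula and an expansion of the Hurwitz zeta function.
To control the initial term they then draw on several intermediate steps of the construction in \cite{HNP11}.

We reprove their theorem without any of these ingredients.
The point is that the gap between the envelopes at stage $n$ bounds the \emph{sum of all later increments}, and summation by parts expresses the estimator in terms of exactly these sums.
Following the reverse-time martingale viewpoint of \cite{LKPR11}, we read all quantities as expectations under sampling without replacement.
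A single inequality, proved by a short induction, then bounds both the gaps and the leading term.
Only the defining properties of the envelopes are used, and any $\rho > 0$ will do.
The proof is complete by the end of Section \ref{main_section}.
The existence of the envelopes, which \cite{KKLS25} quotes from \cite{HNP11}, is proved directly in Section \ref{implementation}.

The resulting factory is non-adaptive, in that the number of coins is drawn before any of them is seen.
The closest later work we know of is by Taylor \cite[Theorem 1.1]{Tay26}.
It shows that a continuous $f : [0,1] \to (0,1)$ has a factory whose number of coins has tail $O(n^{-q})$, uniformly in $x$, if and only if polynomials of degree $n$ approximate $f$ with uniform error $O(n^{-2q})$, and that the factory can then be chosen non-adaptive.
In view of Jackson's theorem, the existence of some non-adaptive factory with tail $O(n^{-\rho/2})$ is therefore already known for every $\rho > 0$.
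That factory is a mixture built from best polynomial approximants, and its analysis rests on a Voronovskaya-type estimate and a weighted Bernstein inequality.
It is a different estimator from the one in \cite{KKLS25}, which is our subject.

\section{Preliminaries}

For $\rho > 0$, the space $C^\rho[0,1]$ consists of the functions with $\lfloor \rho \rfloor$ continuous derivatives, the last of which is required to be H\"older continuous with exponent $\rho - \lfloor \rho \rfloor$ if $\rho$ is not an integer.

Under $\bbP_x$, let $X_1, X_2, \ldots$ be independent $x$-coins, and set $S_n \coloneqq X_1 + \ldots + X_n$.
Given $\lambda > 1$ and an integer $k \geq 2$, the truncation level $L$ is independent of the coins and has law
\begin{equation*}
\bbP(L = n) = \frac{n^{-\lambda}}{\zeta(\lambda, k)} \quad (n \geq k), \qquad \text{where} \quad \zeta(\lambda, k) \coloneqq \sum_{n = k}^\infty n^{-\lambda}.
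\end{equation*}

Under $\bbP_{N,s}$, let $(X_1, \ldots, X_N)$ instead be a uniformly random arrangement of $s$ ones and $N - s$ zeros.
For $n \leq N$, both $\bbP_x$ and $\bbP_{N,s}$ give a word $(X_1, \ldots, X_n)$ a probability which depends only on its number of ones.
Conditioning on $S_n$ thus yields the tower property: if $Z$ is a function of $X_1, \ldots, X_n$ and $u(j) = \bbE_{n,j}[Z]$, then
\begin{equation}\label{tower}
\bbE_x[u(S_n)] = \bbE_x[Z] \qquad \text{and} \qquad \bbE_{N,s}[u(S_n)] = \bbE_{N,s}[Z].
\end{equation}

Our only lemma compares the two laws.
For $n \leq N/2 + 1$ it is contained in a result of D\"umbgen, Samworth and Wellner \cite[Theorem 2]{DSW21}, who find the optimal constant by a longer argument.

\begin{lemma}\label{urn_lemma}
For $1 \leq n \leq N$, $0 \leq s \leq N$ and any function $u \geq 0$,
\begin{equation*}
\bbE_{N,s}[u(S_n)] \leq \frac{N}{N - n + 1} \, \bbE_{s/N}[u(S_n)].
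\end{equation*}
\end{lemma}

\begin{proof}
Write $t = N - s$, $y = s/N$ and $(s)_i = s(s-1)\cdots(s-i+1)$.
A word with $i$ ones and $j = n - i$ zeros has probability $(s)_i (t)_j / (N)_n$ under $\bbP_{N,s}$, so it is enough to show that
\begin{equation*}
(s)_i (t)_j \leq N \, (N)_{n-1} \, y^i (1-y)^j.
\end{equation*}
For $n = 1$ this is an equality.
Let $n \geq 2$.
The numbers $s - i + 1$ and $t - j + 1$ add up to $N - n + 2$, so either $s - i + 1 \leq y (N - n + 2)$ or $t - j + 1 \leq (1-y)(N - n + 2)$.
By symmetry assume the former, which forces $i \geq 1$ because $y(N - n + 2) \leq s$.
Then $(s)_i (t)_j \leq y (N - n + 2) (s)_{i-1} (t)_j$, and the claim follows by induction on $n$.
\end{proof}

The estimator is defined in terms of the coefficients in the next statement.

\begin{thm}[cf.\ Theorem 8 of \cite{HNP11}]\label{envelope_theorem}
Suppose that $f : [0,1] \to (0,1)$ belongs to $C^\rho[0,1]$, where $\rho > 0$.
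There are numbers $a(n,j), b(n,j) \in [0,1]$, indexed by $n \geq 1$ and $0 \leq j \leq n$, such that
\begin{equation}\label{nested}
H_n(m, j) \coloneqq \bbE_{n,j}[a(m, S_m)] \leq a(n,j) \leq b(n,j) \leq \bbE_{n,j}[b(m, S_m)]
\end{equation}
for $1 \leq m \leq n$, and such that the polynomials $g_n(x) \coloneqq \bbE_x[a(n, S_n)]$ and $h_n(x) \coloneqq \bbE_x[b(n, S_n)]$ converge to $f(x)$ and satisfy
\begin{equation}\label{gap}
h_n(x) - g_n(x) \leq C n^{-\rho/2}
\end{equation}
for all $x \in [0,1]$, with $C$ independent of $n$ and $x$.
\end{thm}

\begin{remark}
Since $\bbP_{n,j}(S_m = i) = \binom{m}{i}\binom{n-m}{j-i} / \binom{n}{j}$, these are exactly the properties listed, for non-integer $\rho$, in \cite[Theorem 1]{KKLS25}, and $H_n(m,j)$ has the same meaning as there.
We prove Theorem \ref{envelope_theorem} in Section \ref{implementation}.
\end{remark}

\section{Boundedness of the debiased factory}\label{main_section}

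Here is the main result.

\begin{thm}\label{main_theorem}
Suppose that $f : [0,1] \to (0,1)$ belongs to $C^\rho[0,1]$, where $\rho > 0$, and take any coefficients with the properties in Theorem \ref{envelope_theorem}.
If $1 < \lambda < 1 + \rho/2$ and $k$ is large enough, then
\begin{equation}\label{estimator}
\psi(L, S_L) \coloneqq H_L(k-1, S_L) + \sum_{n = k}^L \frac{H_L(n, S_L) - H_L(n-1, S_L)}{\bbP(L \geq n)}
\end{equation}
always lies in $[0,1]$, and has mean $f(x)$ for every $x \in [0,1]$.
\end{thm}

\begin{remark}
Theorem 2 of \cite{KKLS25} is the case $\rho > 3$, $1 < \lambda < (\rho - 1)/2$.
For integer $\rho$, that paper takes the coefficients belonging to a slightly smaller non-integer exponent, and Theorem \ref{main_theorem} applies with that exponent as well.
In particular the conclusion does not require $\rho > 3$, contrary to the expectation in \cite[Remark 3]{KKLS25}.
\end{remark}

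\begin{proof}
We check in turn that \eqref{estimator} is nonnegative, unbiased and at most one.
Put $w_n = 1/\bbP(L \geq n)$.
Fix a possible value $(N, s)$ of $(L, S_L)$, and for $1 \leq n \leq N$ set
\begin{equation*}
A_n = \bbE_{N,s}[a(n, S_n)] = H_N(n, s), \qquad B_n = \bbE_{N,s}[b(n, S_n)].
\end{equation*}

\emph{Nonnegativity.}
Take $j = S_n$ in \eqref{nested} and apply $\bbE_{N,s}$.
By \eqref{tower},
\begin{equation}\label{chain}
0 \leq A_1 \leq \ldots \leq A_N \leq B_N \leq \ldots \leq B_1,
\end{equation}
so no term of \eqref{estimator} is negative.
Applying $\bbE_x$ instead shows that $g_n$ increases to $f$.

\emph{Lack of bias.}
By \eqref{tower}, $\bbE_x[H_L(n, S_L) \mid L] = g_n(x)$ for $n \leq L$.
As all terms are nonnegative, we may take expectations one term at a time:
\begin{equation*}
\bbE_x[\psi(L, S_L)] = g_{k-1}(x) + \sum_{n = k}^\infty \bbP(L \geq n) \, w_n \, [g_n(x) - g_{n-1}(x)] = f(x).
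\end{equation*}

\emph{Upper bound.}
Because $w_k = 1$, summation by parts gives
\begin{equation}\label{by_parts}
\psi(N, s) = A_N + \sum_{n = k}^{N-1} (w_{n+1} - w_n)(A_N - A_n).
\end{equation}
We use \eqref{chain}, Lemma \ref{urn_lemma} and \eqref{gap} twice.
With $m = \lceil n/2 \rceil$ they give
\begin{equation*}
A_N - A_n \leq B_m - A_m \leq 2 \, [h_m(s/N) - g_m(s/N)] \leq 2C (n/2)^{-\rho/2}.
\end{equation*}
With $m = \lceil \sqrt{k} \rceil$, and since $g_m \leq f$, they give
\begin{equation*}
A_N \leq B_m \leq \frac{h_m(s/N)}{1 - k^{-1/2}} \leq \frac{\max f + C k^{-\rho/4}}{1 - k^{-1/2}}.
\end{equation*}
As for the weights, keeping only $n$ terms of the series shows that $\zeta(\lambda, n) \geq \zeta(\lambda, n+1) \geq n (2n)^{-\lambda}$, whence
\begin{equation*}
0 \leq w_{n+1} - w_n = \frac{\zeta(\lambda, k) \, n^{-\lambda}}{\zeta(\lambda, n) \, \zeta(\lambda, n+1)} \leq 4^\lambda \zeta(\lambda, 1) \, n^{\lambda - 2}.
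\end{equation*}
Inserting the last three displays into \eqref{by_parts}, we obtain
\begin{equation}\label{final_bound}
\psi(N, s) \leq \frac{\max f + C k^{-\rho/4}}{1 - k^{-1/2}} + 2^{1 + \rho/2} 4^\lambda \zeta(\lambda, 1) \, C \sum_{n = k}^\infty n^{\lambda - 2 - \rho/2}.
\end{equation}
The series converges because $\lambda < 1 + \rho/2$.
So the right-hand side, which does not involve $N$ or $s$, tends to $\max f < 1$ as $k \to \infty$.
\end{proof}

It was left open in \cite[Section 3]{KKLS25} whether $\rho > 3$ is needed for \eqref{estimator} to have finite variance.
It is not: a $[0,1]$-valued variable has variance at most $1/4$.
Noting also that $\bbE[L] < \infty$ when $\lambda > 2$, we obtain the following.

\begin{cor}
In the setting of Theorem \ref{main_theorem}, $\operatorname{Var}(\psi(L, S_L)) \leq 1/4$ for every $\rho > 0$.
If $\rho > 2$, then $\lambda$ can be chosen so that the expected number of coins is finite.
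\end{cor}

\section{Implementability}\label{implementation}

To evaluate \eqref{estimator} one needs the coefficients, which in \cite{HNP11} come from an iteration.
This section proves Theorem \ref{envelope_theorem} by a direct formula.
We obtain only the uniform bound \eqref{gap}, and not the faster decay near $0$ and $1$ established in \cite{HNP11}.
The scheme of shifting approximate coefficients up and down along a doubling sequence of degrees is due to Nacu and Peres \cite[Proposition 10]{NP05}, who start from $f(j/n)$.
We first correct $f(j/n)$ by derivative terms so that polynomials of low degree are reproduced, as in the Bernstein quasi-interpolants of Sablonni\`ere \cite{Sab92} and the related Lorentz operators used in \cite{HNP11}.

Let $d = \lceil \rho \rceil - 1$, so that $|f^{(d)}(y) - f^{(d)}(z)| \leq M |y - z|^{\rho - d}$ on $[0,1]$ for some $M$.
For $n > d$, $0 \leq j \leq n$ and $y = j/n$, define
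\begin{equation*}
Q_n f(j) \coloneqq \sum_{r = 0}^d \frac{f^{(r)}(y)}{r!} \, \mu_r(n,j), \qquad \mu_r(n,j) \coloneqq \bbE_{n,j}\Bigg[ \prod_{i = 1}^r (X_i - y) \Bigg].
\end{equation*}
For instance, $Q_n f(j)$ equals $f(y)$ if $\rho \leq 2$, and $f(y) - y(1-y) f''(y) / (2n - 2)$ if $2 < \rho \leq 3$.

\begin{proof}[Proof of Theorem \ref{envelope_theorem}]
We first bound the moments $\mu_r$.
Under $\bbP_{n,j}$, the variables $Y_i = X_i - y$ satisfy $Y_1 + \ldots + Y_n = 0$ and $Y_i^2 = (1 - 2y) Y_i + y(1-y)$.
Multiplying the first identity by $Y_1 \cdots Y_r$ and taking expectations gives
\begin{equation*}
(n - r) \mu_{r+1} = -r \, [(1 - 2y) \mu_r + y(1-y) \mu_{r-1}], \qquad 1 \leq r < n.
\end{equation*}
Since $\mu_0 = 1$ and $\mu_1 = 0$, induction on $r$ shows that $\mu_r(n,j) = O(n^{-r/2})$ uniformly in $j$.
In particular, $Q_n f(j) - f(j/n) \to 0$ uniformly in $j$.

Next, let $p(t) = \sum_{r \leq d} p_r t^r$ be a polynomial.
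The linear functional which sends $t^r$ to $\bbE_{n,j}[X_1 \cdots X_r]$ sends $(t - y)^r$ to $\mu_r(n,j)$, as one sees by expanding both products and using exchangeability.
Applying it to the Taylor expansion of $p$ at $y$ gives $Q_n p(j) = \bbE_{n,j}[\sum_r p_r X_1 \cdots X_r]$.
Hence, by \eqref{tower},
\begin{equation}\label{exact}
\bbE_{2n,s}[Q_n p(S_n)] = Q_{2n} p(s).
\end{equation}

Now take $p$ to be the Taylor polynomial of $f$ of degree $d$ at $z = s/(2n)$.
The remainder $R = f - p$ satisfies $|R^{(r)}(t)| \leq M |t - z|^{\rho - r}$ for $0 \leq r \leq d$, so that $Q_{2n} R(s) = 0$.
By \eqref{exact} and Lemma \ref{urn_lemma},
\begin{align}
\big| \bbE_{2n,s}[Q_n f(S_n)] - Q_{2n} f(s) \big| &= \big| \bbE_{2n,s}[Q_n R(S_n)] \big| \notag \\
&\leq 2M \sum_{r = 0}^d \max_j |\mu_r(n,j)| \; \bbE_z\big[ |S_n/n - z|^{\rho - r} \big] \notag \\
&\leq K n^{-\rho/2} \label{doubling}
\end{align}
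for a constant $K > 0$ independent of $n$ and $s$.
The last step uses the standard bound $\bbE_z[|S_n/n - z|^q] = O(n^{-q/2})$ for $q > 0$, which follows by integrating Hoeffding's inequality $\bbP_z(|S_n/n - z| \geq t) \leq 2 e^{-2nt^2}$ \cite{Hoe63}.

Put $D = K / (1 - 2^{-\rho/2})$.
As $f$ is bounded away from $0$ and $1$, there is $n_0 > d$ with $Q_n f(j) \pm D n^{-\rho/2} \in [0,1]$ for all $n \geq n_0$ and all $j$.
For $n$ in $G = \{n_0, 2n_0, 4n_0, \ldots\}$, set
\begin{equation}\label{coefficients}
a(n,j) = Q_n f(j) - D n^{-\rho/2}, \qquad b(n,j) = Q_n f(j) + D n^{-\rho/2}.
\end{equation}
For $n < n_0$ set $a(n,j) = 0$ and $b(n,j) = 1$.
For all other $n$, set $a(n,j) = \bbE_{n,j}[a(n', S_{n'})]$ and $b(n,j) = \bbE_{n,j}[b(n', S_{n'})]$, where $n'$ is the largest element of $G$ below $n$.

Clearly $0 \leq a \leq b \leq 1$.
By \eqref{tower}, the outer inequalities in \eqref{nested} need only be checked for $m = n - 1$.
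They are trivial if $n \leq n_0$, and are equalities if $n \notin G$.
For the remaining $n$ they are the same as those for $m = n/2$, which follow from \eqref{doubling} because $D m^{-\rho/2} - D (2m)^{-\rho/2} = K m^{-\rho/2}$.
For $n \geq n_0$ we have $b(n,j) - a(n,j) \leq 2D (n/2)^{-\rho/2}$, which gives \eqref{gap}.
Finally, along $G$ both $g_n(x)$ and $h_n(x)$ equal $\bbE_x[f(S_n/n)] + o(1)$, which tends to $f(x)$ by the law of large numbers, and they are constant between consecutive elements of $G$.
\end{proof}

\begin{remark}
These coefficients show that the range of $\lambda$ in Theorem \ref{main_theorem} cannot be enlarged.
For $s = 0$ we have $A_n = a(n,0)$.
By \eqref{coefficients} and $Q_n f(0) = f(0)$, this increases to $f(0)$, with $f(0) - A_n \geq D n^{-\rho/2}$ for $n \geq n_0$.
For fixed $k$ the difference $w_{n+1} - w_n$ is of exact order $n^{\lambda - 2}$.
Monotone convergence in \eqref{by_parts} therefore gives $\psi(N, 0) \to \infty$ as $N \to \infty$ whenever $\lambda \geq 1 + \rho/2$.
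\end{remark}

\section{Open problems}

The bound \eqref{final_bound} yields an admissible $k$ in terms of $C$, $\rho$, $\lambda$ and $\max f$ alone, but we have made no attempt to optimise it.
Every run uses at least $k$ coins, so it would be useful to know how small $k$ can be for the coefficients \eqref{coefficients}, and which law of $L$ minimises the expected cost.

We have not addressed the questions in \cite[Section 5]{KKLS25} on exponential tails and on functions which attain the values $0$ or $1$.
In our argument the condition $\min f > 0$ enters only through the construction of the coefficients, whereas $\max f < 1$ is also what leaves room for the error terms in \eqref{final_bound}.

\end{document}
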